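# WHICH DISTRIBUTIONS MAXIMIZE THE VARIANCE OF AN M-ESTIMATOR? LIMITS OF THE METHOD OF MOMENT SPACES

Claude

*Autonomous unpublished manuscript*

We ask how small a family of symmetric distributions can be if it is to give the maximum asymptotic variance of every $M$-estimator whose $\psi$-function redescends to zero at $\pm c$. The smallest closed family is found for the gross errors and Kolmogorov neighbourhoods of the normal law, whenever some such $\psi$ has positive mean slope throughout the neighbourhood. For gross errors it is the whole three-parameter family of Collins and Portnoy. In the Kolmogorov model their three-parameter reduction fails: a family that is correct even within a constant factor has metric entropy of the same order as the set of all distributions on $[-c,c]$. For large $c$, under the same slope condition and a compactness assumption, this lower bound holds for every closed convex rearrangement-invariant neighbourhood except the gross errors model.

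*AMS subject classifications.* Primary 62G35; secondary 46A55, 41A46.

*Key words and phrases.* Robust estimation, asymptotic variance, least favourable distribution, extreme points, metric entropy.

## 1. Introduction.

The asymptotic variance of an $M$-estimator of location depends on the error distribution through two linear functionals. Collins and Portnoy [3] deduced that its maximum over a compact convex class is reached at a mixture of two extreme points. For $\psi$ vanishing outside $[-c,c]$, they concluded that a search over three parameters suffices in both the gross errors model and the Kolmogorov model. They also showed by example that one pair of contaminating point masses may not be enough. We determine how far the search can be narrowed if it is to serve every such $\psi$, and which models allow it to be narrowed at all.

Collins [2] characterized the maximizing distributions for a given $\psi$. A lower bound requires the converse: a $\psi$ must be built for a given distribution. Section 2 does this for classes of constant mass. A member with full support maximizes the variance for some $\psi$, possibly changing sign, exactly when it is visible from the uniform distribution. The linearization of the variance and the Riccati substitution used there come from Huber [7] and Collins [2].

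Section 3 finds the smallest families in the two examples of [3], for all parameters at which the problem is not vacuous. The gross errors reduction cannot be improved. The Kolmogorov reduction rests on an incomplete list of extreme points; for a description of the extreme points of a band of distribution functions, see Yang and Zentefis [10]. We show that the omission can cost an arbitrarily large factor, and that no Hölder image of a bounded finite dimensional set repairs it.

Section 4 treats neighbourhoods invariant under rearrangements, of the kind studied by Wasserman and Kadane [9]. Total variation, Hellinger and Kullback–Leibler balls are examples. Under the compactness assumption of [3], and for large $c$, the gross errors model is the only one with such a finite dimensional reduction.

## 2. The general converse.

*Notation.* Fix $c>0$ and let $I=[0,c]$. A symmetric law of $X$ is represented by the law $H$ of $|X|$, restricted to $I$. Write $H(x)=H[0,x]$ and $\langle g,H\rangle=\int_I g\,dH$. The standard normal law becomes $P(x)=2\Phi(x)-1$, with density $p<1$. Weak convergence of substochastic measures on $I$ is metrized by
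$$d(H,G)=|H(c)-G(c)|+\int_0^c|H(x)-G(x)|\,dx .$$

Let $K$ be a compact convex set of such measures. Call $\psi\in C^1(I)$ *regular* if $\psi(0)=\psi(c)=0$ and $\min_{H\in K}\langle\psi',H\rangle>0$. This is condition (3.3) of [3]. The asymptotic variance is then
$$V(\psi,H)=\langle\psi^2,H\rangle/\langle\psi',H\rangle^2 .$$
As in [3], $\Psi_c$ consists of the $\psi\in C^1(I)$ that vanish at $0$ and $c$ and are positive in between.

A family $\mathscr G\subset K$ is *adequate* if there is a constant $C$ such that
$$\max_K V(\psi,\cdot)\le C\sup_{\mathscr G}V(\psi,\cdot)\quad\text{for all regular }\psi\in\Psi_c .$$
It is *exact* if one can take $C=1$. Passing to the closure changes neither property, so all families will be closed.

Let $N(\delta,\mathscr G)$ be the least number of $d$-balls of radius $\delta$, with centres in $K$, that cover $\mathscr G$. Rounding distribution functions to monotone lattice paths shows that $\log N(\delta,\mathscr G)=O(1/\delta)$ for every family. We say that $\mathscr G$ has *maximal entropy* if $\liminf_{\delta\to0}\delta\log N(\delta,\mathscr G)>0$. By contrast, a Hölder image of a bounded subset of $R^k$ has $\log N=O(\log(1/\delta))$.

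For $H\in K$, let $Z(H)$ be the linear space of signed measures $\nu$ with $H\pm s\nu\in K$ for some $s>0$. The *skeleton* of $K$ is the set where $\dim Z(H)\le1$. For such $H$, the set $K\cap(H+Z(H))$ is a face of $K$, either an extreme point or an edge.

**THEOREM 1.** *Suppose all members of $K$ have the same mass $m>0$. Let $\Lambda$ be the uniform measure of mass $m$ on $I$, and let $H_0\in K$.*

*(i) If $\psi$ is regular and $V(\psi,\cdot)$ has a positive maximum at $H_0$, then there is a continuous $g$ such that*
$$\langle g,H\rangle\le\langle g,H_0\rangle<\langle g,\Lambda\rangle\quad\text{for all }H\in K. \tag{2.1}$$
*Moreover, some maximizer belongs to the skeleton.*

*(ii) Conversely, let a continuous $g$ satisfy (2.1), and put $\mu=\langle g,H_0\rangle/m$ and $\bar g=c^{-1}\int_0^c g$. Assume one of the following.*

*(a) The support of $H_0$ is $I$.*

*(b) $H_0$ charges $(0,c)$, and for some $0\le\alpha<\beta\le c$ we have $g<\mu$ on $[0,\alpha]$, $g$ strictly increasing on $[\alpha,\beta]$, and $g>\bar g$ on $[\beta,c]$.*

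*Then there are $t>0$, $\gamma\in(\mu,\bar g)$ and a regular $\psi$ with*
$$\psi^2-2\psi'=t(g-\gamma), \tag{2.2}$$
*such that $V(\psi,\cdot)$ has a positive maximum, attained exactly on*
$$\{H\in K:\ \langle g,H\rangle=\langle g,H_0\rangle,\ \ \langle\psi^2,H\rangle=\langle\psi^2,H_0\rangle\}. \tag{2.3}$$
*In case (b), $\psi\in\Psi_c$ and $\psi'(c)<0$.*

**PROOF.** Suppose first that $H_0$ maximizes $\langle g,\cdot\rangle$, that (2.2) holds with $t>0$, and that
$$\langle\psi^2,H_0\rangle=\langle\psi',H_0\rangle=a>0. \tag{2.4}$$
For $H\in K$ put $A=\langle\psi^2,H\rangle$ and $B=\langle\psi',H\rangle$. Then $2B-A=a+t\langle g,H_0-H\rangle\ge a$. Hence $B>0$ and
$$A/B^2\le 4A/(A+a)^2\le1/a,$$
with equality throughout exactly on (2.3).

(i) Rescale $\psi$ so that (2.4) holds, and put $g=\psi^2-2\psi'$. The derivative of $V(\psi,H_0+s(H-H_0))$ at $s=0$ is $a^{-2}\langle g,H-H_0\rangle$, so $H_0$ maximizes $\langle g,\cdot\rangle$. Also $\langle g,H_0\rangle=-a<0<\langle\psi^2,\Lambda\rangle=\langle g,\Lambda\rangle$. This proves (2.1).

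The last assertion follows by the argument of Dubins [4]. Let $H$ be an extreme point of the compact convex set (2.3). Every $\nu\in Z(H)$ annihilates $g$. If $\dim Z(H)\ge2$, some nonzero $\nu\in Z(H)$ also annihilates $\psi^2$, contradicting extremality.

(ii) It suffices to solve (2.2) and (2.4) with $\psi(0)=\psi(c)=0$. Under either hypothesis, $\min g<\mu<\bar g$. For $t>0$ let
$$\gamma(t)=\min\Big\{\int_0^c(4t^{-1}v'^2+gv^2)\,dx:\ \int_0^c v^2dx=1\Big\}. \tag{2.5}$$
This function is continuous, lies between $\min g$ and $\bar g$, and tends to $\min g$ as $t\to\infty$. By Sturm–Liouville theory there is a positive minimizer $u$, and
$$4u''=t(g-\gamma(t))u,\qquad u'(0)=u'(c)=0 .$$
Thus $\psi_t=-2u'/u$ solves (2.2) with $\gamma=\gamma(t)$ and vanishes at $0$ and $c$. It depends continuously on $t$, because $u/u(0)$ solves an initial value problem. It is not identically zero, because $g$ is not constant.

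Let $\omega=\max g-\min g$. At a maximum of $|\psi_t|$ the derivative vanishes, so $\psi_t^2\le t\omega$ everywhere. Then (2.2) gives
$$|\psi_t'|\le t\omega,\qquad|\psi_t|\le ct\omega,\qquad t(\bar g-\gamma(t))=c^{-1}\!\int_0^c\psi_t^2\,dx. \tag{2.6}$$
Hence $\gamma(t)<\bar g$, and $\gamma(t)\to\bar g$ as $t\to0$. Let $t_1$ be the first $t$ with $\gamma(t)=\mu$.

In case (b), for $t\le t_1$, the function $u''$ is first negative and then positive. So $u'<0$ on $(0,c)$ and $\psi_t\in\Psi_c$. Also $2\psi_t'(c)=-t(g(c)-\gamma(t))<0$.

Now consider
$$\Delta(t)=2\langle\psi_t'-\psi_t^2,H_0\rangle=mt(\gamma(t)-\mu)-\langle\psi_t^2,H_0\rangle .$$
By (2.6) it is positive for small $t$. Under either (a) or (b), $\Delta(t_1)=-\langle\psi_{t_1}^2,H_0\rangle<0$. At a zero of $\Delta$ in $(0,t_1)$ we obtain (2.4) with $a=mt(\gamma(t)-\mu)>0$. □

The applications need two further facts. The first lets us pass to limits in this construction.

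**LEMMA 1.** *Apply Theorem 1(ii) to pairs $(g_n,H_n)$, obtaining $\mu_n,t_n,\gamma_n,\psi_n$. Suppose that $g_n\to g$ pointwise and boundedly, that $\mu_n\to\mu$, and that $\operatorname{ess\,inf}g<\mu<\bar g$. Then a subsequence of $\psi_n$ converges uniformly to a Lipschitz function $\psi$ that solves (2.2) almost everywhere, with $t>0$ and $\gamma\in[\mu,\bar g]$. If $g$ equals a constant other than $\gamma$ on an interval containing $0$ or $c$, then $\psi'$ is continuous and has no zero on that interval.*

**PROOF.** Take a smooth $v$ with $\int v^2=1$ and $\int gv^2<\mu$. By (2.5),
$$\mu_n<4t_n^{-1}\int v'^2+\int g_nv^2,$$
so $t_n$ is bounded above. From $\Delta(t_n)=0$ and (2.6) we get $t_n(\bar g_n-\mu_n)\le2\max\psi_n^2=O(t_n^2)$, so $t_n$ is bounded away from zero. The Arzelà–Ascoli theorem and the integrated form of (2.2) give the limit. On an interval as described, $\psi$ solves an autonomous scalar equation and takes the value $0$, which is not an equilibrium. By uniqueness it never takes an equilibrium value. □

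**LEMMA 2.** *Suppose that some $\psi_1\in\Psi_c$ is regular and that some $H_1\in K$ charges $(0,c)$. Let $\mathscr G$ be adequate. If $\psi\in\Psi_c$ is not regular, then $\langle\psi',G\rangle\le0$ for some $G\in\mathscr G$.*

**PROOF.** Put $\psi_s=(1-s)\psi+s\psi_1$. If the conclusion fails, $V(\psi_s,G)$ is bounded for $0\le s\le1$ and $G\in\mathscr G$. Let $s_0<1$ be the last zero of $s\mapsto\min_K\langle\psi_s',\cdot\rangle$, with the minimum attained at $H_0$. For small $\tau>0$ the function $\psi_{s_0+\tau}$ is regular. Its variance at $(1-\tau)H_0+\tau H_1$ has numerator at least a positive multiple of $\tau$ and denominator $O(\tau^2)$. This contradicts adequacy. □

## 3. An application: The smallest families in two models.

In both examples below, let $m$ be the largest mass of a member of $K$, and let $K^*$ be the set of members with mass $m$. If $H\in K$, then $H+(m-H(c))\delta_c\in K^*$. Since $\psi(c)=0$ and $\psi'(c)\le0$ for $\psi\in\Psi_c$, the classes $K$ and $K^*$ have the same regular functions in $\Psi_c$ and the same maximum variances. When $\psi'(c)<0$ they also have the same maximizers. Theorem 1 will be applied to $K^*$.

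**EXAMPLE 1. (Gross errors.)** Let $0<\varepsilon<1$, and let $K$ consist of the measures $(1-\varepsilon)P+\varepsilon G$ on $I$ with $G$ substochastic. Here $m=(1-\varepsilon)P(c)+\varepsilon$. A regular $\psi$ can exist only under the condition of Collins [1],
$$m/c<(1-\varepsilon)p(0), \tag{3.1}$$
since otherwise $\Lambda\in K$.

**THEOREM 2.** *Assume (3.1). For any $0<x_1<x_2\le c$ and $0<\theta<1$, there is an infinitely differentiable regular $\psi\in\Psi_c$ for which*
$$H_0=(1-\varepsilon)P+\varepsilon\{\theta\delta_{x_1}+(1-\theta)\delta_{x_2}\} \tag{3.2}$$
*is the only maximizer of the variance. Consequently a closed family is exact if and only if it contains (3.2) for every $(x_1,x_2,\theta)\in I^2\times[0,1]$.*

**PROOF.** Choose $0<\beta<x_1$ so that $(1-\varepsilon)p>m/c$ on $[0,\beta]$. Let $w$ be smooth, strictly decreasing on $[0,\beta]$, and zero on $[\beta,c]$. Put
$$g_\eta(x)=-w(x)-\eta(x-x_1)^2(x-x_2)^2 .$$
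For $\eta>0$, the maximizers of $\langle g_\eta,\cdot\rangle$ on $K^*$ are those with $G$ carried by $\{x_1,x_2\}$. At $\eta=0$ we have $\min g_0<\mu<\bar g_0<0$. Hence (2.1) and (b) hold for small $\eta$, with $\alpha=0$.

By Lemma 1, along a sequence $\eta\to0$ the resulting functions $\psi$ converge to a function that is strictly monotone on $[\beta,c]$. So $\psi^2(x_1)\ne\psi^2(x_2)$ for some $\eta>0$, and then (2.3) is the single point $H_0$. Smoothness follows from (2.2).

An exact family must therefore contain these measures and their limits. That they suffice is the result of [3]. □

**EXAMPLE 2. (Kolmogorov neighbourhoods.)** The symmetric laws with $\sup|F-\Phi|\le\varepsilon$ give
$$K=\{H:L(x)\le H(x)\le U(x)\text{ on }I\},\qquad L=(P-2\varepsilon)^+,\quad U=\min(P+2\varepsilon,1).$$
Here $m=U(c)$, and $U(x)\ge mx/c$ by concavity. Let
$$J=\{x\in(0,c):L(x)>mx/c\}.$$
If $J$ is empty, then $\Lambda\in K$ and no $\psi$ is regular. The family proposed in Example 2 of [3] consists of mixtures of two *one-jump* distributions, each equal to $L$ before some point and to $U$ from that point on.

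**THEOREM 3.** *Let $J$ be nonempty. Then $\Psi_c$ has regular members, and a closed family is exact if and only if it contains*
$$\mathscr M=\{H\text{ in the skeleton of }K^*:\ H(y-)=L(y)\text{ for some }y\in J\}.$$

**PROOF.** *Sufficiency.* Let $\psi\in\Psi_c$ be regular. By Theorem 1(i), there is a maximizer $H_0$ in the skeleton, and it satisfies (2.1) for some $g$. Suppose that $H_0(x-)>L(x)$ throughout $J$.

Put $\Lambda_\eta=(1-\eta)\Lambda+\eta U$ for $0<\eta<1$. Since $U>L$, the compact set $\{x:\Lambda_\eta(x)\le L(x)\}$ lies in $J$. On this set the lower semicontinuous function $H_0(x-)-L(x)$ is bounded away from zero. Hence $(1-s)H_0+s\Lambda_\eta\in K^*$ for small $s>0$, and so $\langle g,\Lambda_\eta\rangle\le\langle g,H_0\rangle$. Letting $\eta\to0$ contradicts (2.1). Thus $H_0\in\mathscr M$.

*Necessity.* Let $\mathscr G$ be exact, and let $H_0\in\mathscr M$ have contact point $y\in J$. Let $E=K^*\cap(H_0+Z(H_0))$. We first construct linear functionals whose maximizers approach $E$, and then use the variance to single out $H_0$.

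For each $n$ there is an $r_n\in C^1(I)$ with
$$\langle r_n,H\rangle\le-d(H,E)\ \text{ on }K^*,\qquad\langle r_n,H\rangle\ge-n^{-2}\ \text{ on }E. \tag{3.3}$$
This is the usual envelope argument of Choquet theory. Consider the pairs $(\int H\,d\pi(H),z)$, where $\pi$ is a probability measure on $K^*$ and $z\ge-\int d(H,E)\,d\pi(H)$. They form a closed convex set. A measure $\pi$ with barycentre in the closed face $E$ is carried by $E$, so this set misses $E\times\{-n^{-2}\}$. It contains $E\times\{0\}$, so a strictly separating hyperplane is the graph of a continuous affine function. That function satisfies (3.3) with strict inequalities. Because mass is constant it has the form $\langle r,\cdot\rangle$, and $r$ may be approximated uniformly by a $C^1$ function.

Let $s_{y,k}$ equal $0$ on $[0,y-1/k]$ and $1$ on $[y,c]$, and be linear in between. Every $H'\in E$ has $H'(y-)=L(y)$, since the affine function $H\mapsto H(y-)$ is minimized at the relative interior point $H_0$ of $E$. Therefore
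$$\langle s_{y,k},H'\rangle\ge m-L(y)\ \text{ on }E,\qquad\langle s_{y,k},H\rangle\le m-L(y)+1/k\ \text{ on }K^*. \tag{3.4}$$

If $E$ is an edge, choose $f\in C^1(I)$ such that $\langle f,\cdot\rangle$ vanishes at $H_0$ and is not constant on $E$. If $E$ is a point, take $f=0$. Choose $0<\eta\le1$ with $\eta(\|r_n\|_{C^1}+\|f\|_{C^1})\le1/n$, and then $k\ge n^2/\eta$. Consider
$$g=s_{y,k}+\eta(r_n+\lambda f),\qquad|\lambda|\le1/n .$$
By (3.3) and (3.4), any maximizer $H$ of $\langle g,\cdot\rangle$ on $K^*$ satisfies
$$d(H,E)\le\lambda\langle f,H-H'\rangle+2n^{-2}\quad\text{for all }H'\in E. \tag{3.5}$$
In particular $d(H,E)=O(1/n)$.

Suppose $E$ is an edge and $n$ is large. Taking $H'$ to be an endpoint of $E$ shows that $\langle f,H\rangle>0$ when $\lambda=1/n$, and $\langle f,H\rangle<0$ when $\lambda=-1/n$. The values of $\lambda$ admitting a maximizer with $\langle f,H\rangle\ge0$ form a closed set, as do those admitting one with $\langle f,H\rangle\le0$. These two nonempty sets cover the interval, so they meet. By convexity, some $\lambda$ has a maximizer $H_n$ with $\langle f,H_n\rangle=0$. If $E$ is a point, take any maximizer $H_n$. In both cases $H_n\to H_0$. Write $g_n$ for the corresponding $g$.

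Now $g_n\to1_{[y,c]}$ pointwise and boundedly. By (3.4), $\mu_n\to\mu=1-L(y)/m$, and since $y\in J$,
$$0<\mu<1-y/c<1 .$$
Also $H_0[y,c)\ge L(c)-L(y)>0$, so $H_n$ charges $(0,c)$ for large $n$. Thus $(g_n,H_n)$ satisfies (2.1) and (b), with $[\alpha,\beta]=[y-1/k,y]$. Theorem 1 supplies a regular $\psi_n\in\Psi_c$. This also proves the first assertion of the theorem, since the one-jump distribution with jump at $y$ belongs to $\mathscr M$.

The family $\mathscr G$ contains a maximizer $G_n$ of $V(\psi_n,\cdot)$. Along a subsequence, $G_n\to G\in\mathscr G$, and $\psi_n\to\psi$ as in Lemma 1. By (2.3) and (3.5),
$$G\in E,\qquad\langle\psi^2,G-H_0\rangle=0 . \tag{3.6}$$
If $E$ is a point, then $G=H_0$.

Otherwise let $\nu$ span $Z(H_0)$, with $H_0\pm\nu\in K^*$, and write $\nu(x)=\nu[0,x]$. The functions $H_0(x)\pm|\nu(x)|$ are the maximum and minimum of two members of $K^*$, so they belong to $K^*$. Since $\nu(y-)=0$, this remains true if $|\nu(x)|$ is replaced by zero on $[0,y)$, or on $[y,c]$. As $Z(H_0)$ has dimension one, we may therefore assume that $\nu(x)\ge0$ and that $\nu(x)$ vanishes on one side of $y$. By Lemma 1, $\psi\psi'>0$ on $(0,y)$ and $\psi\psi'<0$ on $(y,c)$. Hence
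$$\langle\psi^2,\nu\rangle=-2\int_0^c\psi(x)\psi'(x)\nu(x)\,dx\ne0,$$
and (3.6) gives $H_0=G\in\mathscr G$. □

Allowing a constant factor does not restore a small family.

**THEOREM 4.** *Let $J$ be nonempty. Every adequate family in the Kolmogorov model has maximal entropy. The closed convex hull of the one-jump distributions is not adequate.*

**PROOF.** Let $\mathscr G$ be adequate. We first show that it contains every extreme point $H_0$ of $K^*$ such that $H_0(y-)=L(y)$ for some $y\in J$ and $H_0(z)=0$ for some $z>0$. Take $E=\{H_0\}$, $f=0$ and $r_n,\eta,k$ as above. Note that (3.4) holds for $z$ as well as for $y$. For $0\le\theta\le1$ put
$$g=\theta s_{y,k}+(1-\theta)s_{z,k}+\eta r_n,\qquad\psi(x)=\int_0^x(\bar g-g).$$
The first two terms of $g$ contribute to $\psi$ a concave function, bounded below by a fixed positive multiple of $\min(x,c-x)$. The third contributes at most $(2/n)\min(x,c-x)$ in absolute value. So for large $n$ and all $\theta$, we have $\psi\in\Psi_c$ and $\psi'(c)<0$. By (3.4),
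$$\min_{K^*}\langle\psi',\cdot\rangle=\theta\{L(y)-my/c\}-(1-\theta)mz/c+o(1).$$
For large $n$ we can thus choose $\theta$ to make this minimum zero. Lemma 2 gives $G\in\mathscr G$ with $\langle\psi',G\rangle\le0$. Since $\psi'(c)<0$, this $G$ lies in $K^*$, where it maximizes $\langle g,\cdot\rangle$. As in (3.5), $d(G,H_0)\le2n^{-2}$. Hence $H_0\in\mathscr G$.

Next choose $y_0<y$ with $[y_0,y]\subset J$ and $L(y)\le U(y_0)$. Divide $[y_0,y)$ into $n$ equal cells $[y_{j-1},y_j)$. For $A\subset\{1,\dots,n\}$ define
$$H_A(x)=\begin{cases}L(y_j),&y_{j-1}\le x<y_j,\ j\in A,\\ L(x),&\text{other }x<y,\\ U(x),&x\ge y.\end{cases}$$
Suppose $H_A\pm\nu\in K^*$. Then $\nu(x)=0$ outside the chosen cells. On each chosen cell $\nu(x)$ is constant and tends to zero at the right end. So $H_A$ is extreme, and by the first part $H_A\in\mathscr G$.

Since $L'\ge p(c)$ on $J$, the distance $d(H_A,H_B)$ is at least a positive constant times $|A\triangle B|/n^2$. For $n\ge8$, the Gilbert–Varshamov bound gives at least $2^{n/8}$ sets with pairwise symmetric differences of size at least $n/8$. This proves maximal entropy.

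Finally, $(H-L)/(U-L)$ is nondecreasing on $[0,c)$ for one-jump distributions, for their mixtures, and for limits of these. It is not nondecreasing for $H_{\{1\}}$ when $n\ge2$. □

**REMARK 1.** Theorem 1 of [3] is unaffected: two extreme points always suffice. In the Kolmogorov model, however, they must be chosen from a very large set. Theorems 3 and 4 concern families that serve all $\psi$ at once, and they leave room for simple solutions for particular $\psi$, such as those in [2].

## 4. Identifying the invariant neighbourhoods that admit a reduction.

Let $\mathscr N$ be a convex, weakly closed set of probability measures on $[0,\infty)$ that contains $P$. Call it an *invariant neighbourhood* if it satisfies two conditions:

- every Borel bijection of $[0,\infty)$ that preserves $P$ maps $\mathscr N$ into itself;
- for every $c$, the set $K_c$ of restrictions to $[0,c]$ is compact.

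The gross errors models $\{(1-\varepsilon)P+\varepsilon G:\ G\text{ a probability measure}\}$, $0\le\varepsilon\le1$, are examples. By [3] they have exact families with $N(\delta,\mathscr G)=O(\delta^{-3})$.

**THEOREM 5.** *Let $\mathscr N$ be an invariant neighbourhood that is not a gross errors model. For every sufficiently large $c$ such that $\Psi_c$ has a member regular for $K_c$, every adequate family in $K_c$ has maximal entropy.*

**PROOF.** We construct a random $\psi\in\Psi_c$ that is never regular, although any fixed distribution is exponentially unlikely to reveal this. We use the fact that two Borel sets of equal positive $P$-measure are related by a $P$-preserving Borel bijection ([8], Theorem 17.41).

*Step 1: constants.* Let $\varepsilon$ be the least number such that $H\ge(1-\varepsilon)P$, as measures, for all $H\in\mathscr N$. Let $\sigma=\max_{\mathscr N}H\{0\}$, which is attained by compactness. If $\sigma\ge\varepsilon$, then $(1-\varepsilon)P+\varepsilon\delta_0\in\mathscr N$. Exchanging $0$ with other points, mixing and taking limits would then show that $\mathscr N$ is a gross errors model. Hence $\sigma<\varepsilon$.

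If no $\Psi_c$ has a regular member there is nothing to prove. So fix $c_0$ and a regular $\psi_1\in\Psi_{c_0}$. Let $h=\psi_1'$ on $[0,c_0]$ and $h=0$ beyond. Put
$$\beta=\min_{\mathscr N}\langle h,\cdot\rangle>0,\qquad D_0=-\min h>0 .$$
Choose $D>D_0$ with $\sigma(D-D_0)<\beta<\varepsilon(D-D_0)$, and define $\kappa>0$ by $4\kappa=\beta-\sigma(D-D_0)$.

Since $\beta\ge(1-\varepsilon)\langle h,P\rangle-\varepsilon D_0$, we have $(1-\varepsilon)(\langle h,P\rangle+D)<D$. This remains true with some $\varepsilon'<\varepsilon$ in place of $\varepsilon$. By the minimality of $\varepsilon$ and the Hahn decomposition, there are $H_1\in\mathscr N$ and a bounded Borel set $S_1$ with $P(S_1)>0$ such that $H_1\le(1-\varepsilon')P$ on subsets of $S_1$. Let $c>c_0$ be so large that $S_1\subset I$ and
$$(1-\varepsilon')(\langle h,P\rangle+D)<D\,H_1(c). \tag{4.1}$$
Assume that $\Psi_c$ has a regular member, and let $\mathscr G\subset K_c$ be adequate.

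*Step 2: small sets.* We claim that there is a $q>0$ such that
$$\int_{I\setminus S}h\,dG-D\,G(S)\ge3\kappa \tag{4.2}$$
whenever $G\in\mathscr N$, $S\subset I$ and $0<P(S)\le q$.

Rearranging $S$ onto $[0,a]$, where $P(a)=P(S)$, gives $G(S)\le\max_{K_c}H(a)$. By compactness this bound tends to $\sigma$ as $P(S)\to0$.

Next fix $\eta>0$ and an integer $k$. If $P(S)$ is small, the set $\{h<\eta-D_0\}\setminus S$ contains $k$ disjoint sets of $P$-measure $P(S)$. One of them has $G$-measure at most $1/k$. Exchanging it with $S$ turns $G$ into another member of $\mathscr N$, so
$$\beta\le\int_{I\setminus S}h\,dG-D_0G(S)+\eta+2\|h\|_\infty/k .$$
Together these estimates bound the left side of (4.2) below by $4\kappa-o(1)$, uniformly as $P(S)\to0$. This proves the claim.

*Step 3: a random function that is never regular.* Fix $0<\rho<1$ with $2\rho c<P(S_1)$. For large $n$ put $\ell=c/n$, and let $\xi$ be the triangular probability density on $[-\rho\ell,\rho\ell]$. For $1\le j\le n-3$, let $Y_j$ be independent and uniform on $[j\ell,(j+1)\ell]$. Define
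$$b_0=\int_0^{3\ell}(h+D)\,dx,\qquad b_j=\int_{(j+2)\ell}^{(j+3)\ell}(h+D)\,dx,$$
$$w(x)=2b_0\xi(x)+\sum_{j=1}^{n-3}b_j\,\xi(x-Y_j),\qquad\psi(x)=\int_0^xw-Dx .$$
Thus $w$ gathers the mass of the positive function $h+D$ into narrow spikes, placed slightly to the left.

For $0<x\le3\ell$ we have $\int_0^xw\ge b_0x/(3\ell)>Dx$, since $b_0=\psi_1(3\ell)+3\ell D$. For $3\ell\le x<c$ we have $\int_0^xw>\int_0^x(h+D)\ge Dx$. Also $\psi(c)=0$. So $\psi\in\Psi_c$.

The set $T=\{x\in I:w(x)>0\}$ has $P(T)\le2\rho c<P(S_1)$. Rearrange $I$ so that a subset of $S_1$ goes onto $T$. This turns $H_1$ into some $H\in\mathscr N$ with
$$\langle\psi',H\rangle\le(1-\varepsilon')\langle w,P\rangle-D\,H_1(c).$$
As $n\to\infty$, $\langle w,P\rangle\to\langle h,P\rangle+DP(c)$, uniformly in the $Y_j$. By (4.1), for large $n$ no realization of $\psi$ is regular. Lemma 2 now shows that
$$\min_{G\in\mathscr G}\langle\psi',G\rangle\le0\quad\text{for every realization.} \tag{4.3}$$

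*Step 4: one distribution rarely detects this.* Fix $M$ with $12c/M<q/2$, and let $G\in K_c$. The $j$th spike is supported in $I_j=[(j-1)\ell,(j+2)\ell]$. At most $4n/M$ of these intervals have $G(I_j)>M/n$. Let $S$ be their union, together with the points of $I$ within $4\ell$ of $0$, $c_0$ or $c$. Then $0<P(S)\le q$ for large $n$.

The variable $X=\int_{I\setminus S}w\,dG$ is a sum of $n-3$ independent terms, each in $[0,C/n]$, where $C=(\|h\|_\infty+D)M/\rho$. For $x\in I\setminus S$, the mean $Ew(x)$ is an average of values of $h+D$ within $4\ell$ of $x$. Since $h$ is uniformly continuous on each side of $c_0$, (4.2) gives
$$EX-D\,G(c)=\int_{I\setminus S}h\,dG-D\,G(S)+o(1)\ge2\kappa$$
for large $n$, uniformly in $G$. Now $\langle\psi',G\rangle\ge X-D\,G(c)$, so Hoeffding's inequality [6] yields
$$\Pr\{\langle\psi',G\rangle\le\kappa\}\le\exp(-2\kappa^2n/C^2). \tag{4.4}$$

*Step 5: counting.* The function $\psi'$ has Lipschitz constant $O(n)$, and $\psi'(c)=-D$. Integration by parts gives $|\langle\psi',G-\tilde G\rangle|\le C'n\,d(G,\tilde G)$, with $C'$ independent of $n$ and of the realization. Cover $\mathscr G$ by balls of radius $\delta=\kappa/(C'n)$ with centres in $K_c$. By (4.3), every realization has $\langle\psi',G\rangle\le\kappa$ at some centre $G$. By (4.4), the number of centres is at least $\exp(2\kappa^2n/C^2)$. This holds for all large $n$, so $\mathscr G$ has maximal entropy. □

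**REMARK 2.** Total variation, Hellinger and Kullback–Leibler balls about $P$ are invariant neighbourhoods. (For the last, we mean $\int\log(dH/dP)\,dH\le r$.) To see that $K_c$ is compact, note that spreading the mass beyond $c$ in proportion to $P$ does not increase any of these divergences, and that this extension is weakly continuous.

For small positive radius such a ball is not a gross errors model, since it contains measures that vanish on a set of positive $P$-measure. By the standard inequalities between these distances [5], it lies inside a Kolmogorov model with $\varepsilon<1/2$. For that model $J$ is nonempty when $c$ is large, so Theorem 3 provides regular functions. Theorem 5 therefore applies to each of these balls for all large $c$.
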